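# Posterior rates for Dirichlet mixtures of exponential power densities: a proof by Carathéodory's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scricciolo (2011) proved that the posterior of a Dirichlet location mixture of exponential power densities with even shape parameter converges at the Hellinger rate $n^{-1/2}(\log n)^\kappa$. The true density is assumed to be a mixture of the same kernel with a compactly supported or suitably light-tailed mixing distribution, and the prior must satisfy positivity and tail conditions. We give a short, self-contained proof, with assumptions that are no stronger and an exponent $\kappa$ that is no larger. It uses no tests, covering numbers or Kullback-Leibler neighborhoods. The main step applies Carathéodory's theorem to the prior itself. When the scale is confined to a compact interval, the same lemmas give her slower rate for non-analytic kernels.

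**AMS subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Carathéodory's theorem, Dirichlet process, exponential power kernel, Hellinger affinity, posterior rate of convergence.

**Contents:** 1 Introduction. 2 Preliminaries. 3 Infinite mixtures (3.1 Analytic kernels, 3.2 Non-analytic kernels). 4 Final remarks. Appendix: Auxiliary results. References.

## 1. Introduction

Convolving a kernel with a Dirichlet process, as proposed by Ferguson [6] and Lo [11], is a standard way to put a prior on densities. The kernel considered here is the *exponential power* (EP) density
$$
\psi_\sigma(y)=\frac1{c_p\sigma}\exp\Big\{-\frac{|y|^p}{p\sigma^p}\Big\},\qquad c_p=2p^{1/p}\Gamma(1+1/p),
$$
with scale $\sigma>0$ and a fixed shape $p>0$. It is normal for $p=2$, Laplace for $p=1$, and analytic exactly when $p$ is an even integer. The question is how quickly the posterior approaches the true density when the latter is a mixture of the same kernel.

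For the normal kernel and a scale confined to a compact interval, Ghosal and van der Vaart [8] obtained the rate $n^{-1/2}$ up to a power of $\log n$. Walker, Lijoi and Prünster [16] lowered that power. They replace tests by square roots of posterior probabilities, but still rely on the covering number and prior mass estimates of [8]. Scricciolo [12] extended the nearly parametric rate to every even $p$ and to scale priors whose support reaches zero. This is the main result of her article, stated there as Theorem 4.1, with the variants Theorems 4.2 and 4.3.

Later treatments, such as Shen, Tokdar and Ghosal [14], Scricciolo [13] and Ghosal and van der Vaart [9], Theorem 9.9, cover further densities, priors and dimensions. Their Hellinger or $L_1$ rates again come from entropy bounds and Kullback-Leibler prior mass. Bariletto and Walker [1] dispense with prior entropy conditions for normal mixtures, but prove consistency rather than a rate.

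The proof in [12] rests on a general rate theorem, itself proved by constructing tests. Its hypotheses are checked through an entropy bound for mixtures, a comparison of the uniform and $L_1$ norms, the Hellinger-to-Kullback-Leibler inequality of Wong and Shen [18], and a small-ball estimate for Dirichlet vectors.

The proof given here needs none of these. It rests on the following observation. If a function $u$ ranges over an $N$-dimensional linear space, the products $u(x_1)\cdots u(x_n)$ span a space of dimension less than $(n+1)^N$. By Carathéodory's theorem, any mixture of such products is *exactly* a mixture of at most $(n+1)^N$ of them. We apply this to polynomial majorants of the densities that are far from the truth. The numerator of the posterior is then bounded by a finite sum, whose square root can be integrated term by term. The denominator is bounded below pointwise, using the formula for Dirichlet moments.

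Several ingredients are borrowed:

- Expanding the kernel and matching moments of the true mixing distribution is the device of [8].
- Taking square roots of posterior probabilities is due to Walker [15], and the treatment of sets of small prior mass follows Barron, Schervish and Wasserman [2].
- The comparison of Dirichlet moments with monomials comes from universal coding and portfolio theory; see Krichevsky and Trofimov [10] and Cover and Ordentlich [5].
- Majorizing densities by approximants is familiar in maximum likelihood theory; see [18], Zhang [19] and, for polynomial brackets, Wang and Li [17].
- Carathéodory's theorem has been applied to mixtures of tensor powers in quantum information theory, for example by Berta, Christandl and Renner [4].

We know of no earlier use of this last reduction in place of an entropy bound for posterior rates.

Section 2 sets out the assumptions and a basic inequality. Section 3 proves the rates, and Section 4 comments on their scope. Three short lemmas are proved in the Appendix.

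## 2. Preliminaries

Write $f_{F,\sigma}=F*\psi_\sigma$. Under the prior $\pi$, the mixing distribution $F$ is a Dirichlet process with finite base measure $\alpha$, and $\sigma$ is independent of $F$ with distribution $G$ on $(0,\infty)$. The observations $X_1,\dots,X_n$ are i.i.d. with density $f_0=f_{F_0,\sigma_0}$, and $\mathbb E_0$ is the corresponding expectation. The Hellinger distance is given by $d_H^2(f,g)=2-2\int\sqrt{fg}$. We shall prove bounds of the form
$$
\mathbb E_0\,\pi(\mathcal A\mid X_1,\dots,X_n)=O(n^{-2}),\qquad \mathcal A:=\{(F,\sigma):d_H(f_{F,\sigma},f_0)>M\varepsilon_n\}, \tag{2.1}
$$
for a large constant $M$. By summability, (2.1) implies that the posterior probability of $\mathcal A$ tends to zero almost surely, and hence in probability.

The following conditions are assumed throughout. Intervals are understood to have positive length.

**(A)** $G$ has a continuous positive density on an interval containing $\sigma_0$. Also, $G(s)\lesssim e^{-ds^{-\gamma}}$ as $s\to0$, for some $d>0$ and $\gamma\in(0,\infty]$. The case $\gamma=\infty$ means that $G(s)=0$ for some $s>0$.

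**(B)** $F_0(\{|\theta|>t\})\lesssim e^{-c_0t^p}$ for some $c_0>0$. Also, $F_0(J)=1$ for a closed interval $J$, bounded or not, on which $\alpha$ has a density $\alpha'(\theta)\gtrsim e^{-b_0|\theta|^p}$ for some $b_0>0$.

Put $\ell=\log n$. Constants, including those implicit in $\lesssim$, may depend on $p$, $F_0$, $\sigma_0$ and the prior, but not on $n$, $M$ or $(F,\sigma)$. The value of $C$ may change from line to line, and $n$ is always taken sufficiently large.

For a function $g$, let $g^{\otimes n}(\mathbf x)=\prod_{i=1}^n g(x_i)$. For a measurable set $\mathcal B$ of parameters, let
$$
m_{\mathcal B}=\int_{\mathcal B}f_{F,\sigma}^{\otimes n}\,d\pi(F,\sigma),
$$
and let $m$ be the integral over all parameters. Then $\pi(\mathcal B\mid\mathbf x)=m_{\mathcal B}(\mathbf x)/m(\mathbf x)$ and $\int m_{\mathcal B}=\pi(\mathcal B)$.

Both $F_0$ and $\psi_{\sigma_0}$ have tails $O(e^{-ct^p})$ for some $c>0$. Fix $C_0$ so large that, for $R=\lceil C_0\ell^{1/p}\rceil$, each gives mass at most $n^{-3}/2$ to the complement of $[-R/2,R/2]$. Define
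$$
I=[-R,R],\qquad J_n=J\cap I,\qquad q(x)=1_I(x)\int_{J_n}\psi_{\sigma_0}(x-\theta)\,dF_0(\theta).
$$
Then $0\le q\le f_0$ and $\int q\ge1-n^{-3}$, so $\int(f_0^{\otimes n}-q^{\otimes n})\le n^{-2}$.

Suppose that $m\ge e^{-\Lambda}q^{\otimes n}$, and that $\mathcal A$ is contained in a finite union $\mathcal A_0\cup\mathcal A_1\cup\cdots$. A probability is at most one and at most its own square root. Therefore
$$
\begin{aligned}
\mathbb E_0\,\pi(\mathcal A\mid X_1,\dots,X_n)
&\le n^{-2}+\int q^{\otimes n}\Big\{\frac{m_{\mathcal A_0}}m+\sum_{i\ge1}\sqrt{\frac{m_{\mathcal A_i}}m}\Big\}\\
&\le n^{-2}+e^{\Lambda}\pi(\mathcal A_0)+e^{\Lambda/2}\sum_{i\ge1}\int_{I^n}\sqrt{f_0^{\otimes n}m_{\mathcal A_i}}.
\end{aligned}\tag{2.2}
$$
Lemma A.3 will supply $\Lambda$, and Lemma A.2 will bound the last integrals.

## 3. Infinite mixtures

### 3.1. Analytic kernels

When $p$ is even, the exponent of the kernel is a polynomial. Truncating the exponential series then gives a polynomial approximation of the kernel, which we use once in $\theta$ and once in $x$.

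**Theorem 3.1.** *Let $p$ be an even integer and $f_0=F_0*\psi_{\sigma_0}$. Assume (A) and (B). Suppose that, for some $b>0$ and $\delta\ge0$,*
$$
\alpha(\{|\theta|>t\})\lesssim e^{-bt^\delta}\qquad\text{for large }t, \tag{3.1}
$$
*which is no restriction if $\delta=0$. Then (2.1) holds for large $M$, with $\varepsilon_n=n^{-1/2}(\log n)^\kappa$ and*
$$
\kappa=\frac12+\max\Big\{\frac12,\ \frac p\gamma+\min\Big(\frac p\delta,\frac12\Big)\Big\}. \tag{3.2}
$$
*Here $p/0=\infty$ and $p/\infty=0$.*

*Proof.* With $v=y^p/(p\sigma^p)\ge0$, let
$$
Q_{\sigma,k}(y)=\frac1{c_p\sigma}\sum_{j=0}^{k-1}\frac{(-v)^j}{j!},
$$
a polynomial in $y$ of degree less than $pk$. The Taylor remainder of $e^{-v}$ is at most $v^k/k!\le e^{ev-k}$ in absolute value. Since $(e+1)/p\le2$,
$$
|\psi_\sigma(y)-Q_{\sigma,k}(y)|\le e^{2(y/\sigma)^p-k}\,\psi_\sigma(y),\qquad y\in\mathbb R. \tag{3.3}
$$

*The denominator.* Take $k_0=\lceil2(2R/\sigma_0)^p+\ell\rceil\lesssim\ell$. By Lemma A.1, some measure $F'$ with at most $pk_0$ atoms, all in $J_n$, has the same moments of orders $0,\dots,pk_0-1$ as the restriction of $F_0$ to $J_n$. For $x\in I$, (3.3) gives
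$$
\begin{aligned}
(1-1/n)\,q(x)&\le\int_{J_n}Q_{\sigma_0,k_0}(x-\theta)\,dF_0(\theta)\\
&=\int Q_{\sigma_0,k_0}(x-\theta)\,dF'(\theta)\le(1+1/n)\,(F'*\psi_{\sigma_0})(x).
\end{aligned}
$$
Hence $q^{\otimes n}\lesssim(F'*\psi_{\sigma_0})^{\otimes n}$. Lemma A.3, with $H=n$ and $N\le pk_0$, now yields a constant $K$ such that
$$
m\ge e^{-K\ell^2}q^{\otimes n}. \tag{3.4}
$$

*The tails of the prior.* Let $s=(L\ell^2)^{-1/\gamma}$ and $a=(L\ell^2)^{1/\delta}$. If $\gamma=\infty$, take instead a constant $s>0$ with $G(s)=0$. If $\delta=0$, take $a=\infty$. Put
$$
\mathcal A_0=\{\sigma<s\}\cup\{F(\{|\theta|>a\})>n^{-5}\}.
$$
By Markov's inequality, (A) and (3.1), we can fix the constant $L$ so large that
$$
\pi(\mathcal A_0)\le G(s)+n^5\,\frac{\alpha(\{|\theta|>a\})}{\alpha(\mathbb R)}\le e^{-(K+1)\ell^2}. \tag{3.5}
$$

*Polynomial majorants.* Let $(F,\sigma)\notin\mathcal A_0$ and $h=(5p\ell)^{1/p}$. Since $\sigma\ge s$, we have $\psi_\sigma(0)\le n$, and so $\psi_\sigma(y)\le n^{-4}$ for $|y|\ge\sigma h$. Define
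$$
r=\lceil(a\wedge R)+\sigma h\rceil,\qquad T=\frac{(a\wedge R)+1}{s}+h,\qquad k=\lceil2(2T)^p+5\ell\rceil .
$$
Then $r/\sigma\le T$. The integer $k$ does not depend on $(F,\sigma)$, and by (3.2)
$$
k\lesssim\{(a\wedge R)/s\}^p+\ell\lesssim\ell^{2\kappa-1}. \tag{3.6}
$$
Set
$$
u_{F,\sigma}(x)=2n^{-4}+\int 1_{\{|x|\vee|\theta|\le r\}}\,Q_{\sigma,k}(x-\theta)\,dF(\theta).
$$
For $x\in I$, compare the integrand with $\psi_\sigma(x-\theta)$.

- If $|x|\vee|\theta|\le r$, they differ by at most $n^{-5}\psi_\sigma(0)\le n^{-4}$, by (3.3).
- If $|x|\vee|\theta|>r$ and $|\theta|\le a$, then $|x|\wedge|\theta|\le a\wedge R$. Thus $|x-\theta|\ge\sigma h$, and again they differ by at most $n^{-4}$.
- For the remaining $\theta$ they differ by at most $n$, and these $\theta$ have $F$-measure at most $n^{-5}$.

It follows that
$$
f_{F,\sigma}\le u_{F,\sigma}\le f_{F,\sigma}+4n^{-4}\qquad\text{on }I.
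$$
If moreover $(F,\sigma)\in\mathcal A$, then, since $\int_I\sqrt{f_0}\le\sqrt{2R}$,
$$
\int_I\sqrt{f_0u_{F,\sigma}}\le1-\frac{M^2\varepsilon_n^2}2+\frac{2\sqrt{2R}}{n^2}\le\exp\Big\{\frac1n-\frac{M^2\varepsilon_n^2}2\Big\}. \tag{3.7}
$$

*Conclusion.* Split $\mathcal A\setminus\mathcal A_0$ into $\mathcal A_1,\dots,\mathcal A_R$ according to the value $i$ of $r\wedge R$. For parameters in $\mathcal A_i$, the restriction of $u_{F,\sigma}$ to $I$ is a linear combination of the $pk+1$ fixed functions
$$
1\qquad\text{and}\qquad x^j1_{[-i,i]}(x),\quad0\le j<pk.
$$
The coefficients are measurable in $(F,\sigma)$. For each $n$ they are bounded, because $1/\sigma\le1/s$ and $r/\sigma\le T$. So Lemma A.2 applies to each $\mathcal A_i$, with $\rho$ the right side of (3.7). Together with (2.2), (3.4) and (3.5), it gives
$$
\mathbb E_0\,\pi(\mathcal A\mid X_1,\dots,X_n)\le n^{-2}+e^{-\ell^2}+R\,(n+1)^{pk+1}\exp\Big\{\frac{K\ell^2}2+1-\frac{M^2\ell^{2\kappa}}2\Big\}.
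$$
By (3.6) and $\kappa\ge1$, the last term is at most $\exp\{(C-M^2/2)\ell^{2\kappa}\}$. This is at most $e^{-\ell^2}$ when $M$ is large. $\square$

**Remark 3.1.** Theorem 3.1 contains all three theorems of [12] on analytic kernels. Each of them assumes (A), together with a bound on the upper tail of $G$ that is not needed here.

(i) Theorem 4.1 of [12] assumes (3.1) with $\delta>0$, a compactly supported $F_0$, and a continuous positive $\alpha'$ on an interval containing the support of $F_0$. Then (B) holds, with $J$ a compact subinterval containing that support. The exponent stated there is
$$
\frac12+\max\Big\{\frac12,\ \frac p\gamma+\frac p\delta\Big\},
$$
which is at least (3.2).

(ii) Theorem 4.2 of [12] assumes the tail bound on $F_0$ in (B), and $\alpha'(\theta)\propto e^{-b|\theta|^{\delta'}}$ with $0<\delta'\le p$. Then (B) holds with $J=\mathbb R$. Taking $\delta=0$ gives $\kappa=1+p/\gamma$, which is smaller than the exponent $\frac12+p/\delta'+p/\gamma$ stated there.

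(iii) Theorem 4.3 of [12] allows either kind of $F_0$, and assumes a continuous positive $\alpha'(\theta)\gtrsim e^{-b|\theta|^{\delta'}}$ with $0<\delta'<p$. Again (B) holds with $J=\mathbb R$, and we obtain $\kappa=1+p/\gamma$. The exponent stated there is
$$
\frac12+\frac p\gamma+\frac p{\gamma_2}+\max\Big\{\frac12,\ \frac{p\delta'}{\gamma_2(p-\delta')}\Big\}\ \ge\ 1+\frac p\gamma,
$$
where $\gamma_2$ describes the upper tail of $G$. The value $1+p/\gamma$ appears in Remark 4.5 of [12] for a scale that is bounded above.

The rate passes to the posterior mean in the usual way.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the posterior mean density $\hat f_n$ satisfies $\mathbb E_0\,d_H^2(\hat f_n,f_0)=O(\varepsilon_n^2)$.*

*Proof.* By convexity, $d_H^2(\hat f_n,f_0)\le M^2\varepsilon_n^2+2\pi(\mathcal A\mid X_1,\dots,X_n)$. Take expectations. $\square$

### 3.2. Non-analytic kernels

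For general $p$, step functions take the place of polynomials.

**Theorem 3.2.** *Let $p>0$, $\omega=1\wedge p$ and $f_0=F_0*\psi_{\sigma_0}$. Assume (A) and (B), and suppose that $G$ is supported on a compact interval $\Sigma\subset(0,\infty)$. Then (2.1) holds for large $M$, with*
$$
\varepsilon_n=n^{-\omega/(2+2\omega)}(\log n)^{1/2}.
$$

*Proof.* Enlarge $C_0$ so that $\psi_\sigma(R)\le n^{-4}$ for all $\sigma\in\Sigma$. Let $H=\lceil n^{1/(1+\omega)}\rceil$, so that $H\ell\lesssim n\varepsilon_n^2$ and $\ell H^{-\omega}\le\varepsilon_n^2$. Lemma A.3, applied to the restriction of $F_0$ to $J_n$, gives $m\ge e^{-Cn\varepsilon_n^2}q^{\otimes n}$.

Cut $I$ into $H$ intervals of equal length. For $\sigma\in\Sigma$, let $u_{F,\sigma}$ be equal on each of them to the supremum of $f_{F,\sigma}$ there. Use (A.1) for $|\theta|\le2R$, and $\psi_\sigma(R)\le n^{-4}$ for $|\theta|>2R$, to obtain
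$$
f_{F,\sigma}\le u_{F,\sigma}\le e^{C\varepsilon_n^2}f_{F,\sigma}+n^{-4}\qquad\text{on }I.
$$
On $\mathcal A_1=\mathcal A\cap\{\sigma\in\Sigma\}$ we therefore have, for large $M$,
$$
\int_I\sqrt{f_0u_{F,\sigma}}\le e^{C\varepsilon_n^2/2}\Big(1-\frac{M^2\varepsilon_n^2}2\Big)+\frac1n\le1-\frac{M^2\varepsilon_n^2}4.
$$
Take for $\mathcal A_0$ the null set $\{\sigma\notin\Sigma\}$. By (2.2) and Lemma A.2, the expectation in (2.1) is at most
$$
n^{-2}+(n+1)^H\exp\{(C-M^2/4)\,n\varepsilon_n^2\},
$$
which is $O(n^{-2})$ for large $M$. $\square$

**Remark 3.2.** The assumptions of Theorem 4.4 of [12] imply those of Theorem 3.2, with $J=\mathbb R$. That theorem requires $p>1/2$ and has the same power of $n$. The power of $\log n$ obtained in its proof exceeds $1/2$.

## 4. Final remarks

The Dirichlet process enters only through its mean, in (3.5), and its mixed moments, in Lemma A.3. Lemma A.2 holds for any prior. It depends only on the number of coefficients of the majorants, so the weights, locations and scale of the competing mixtures are never placed on a grid. This is why no condition on large values of $\sigma$ arises.

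The rates are upper bounds, and we make no claim that they are optimal. For the Laplace kernel with known scale and compactly supported mixing distributions, Gao and van der Vaart [7] obtain a faster rate than that of Theorem 3.2. The finite mixture priors of Section 3 of [12] are a different model and have not been considered.

## Appendix: Auxiliary results

The first lemma is the classical integral form of Carathéodory's theorem; see Bayer and Teichmann [3]. It requires no compactness, and we recall the argument.

**Lemma A.1.** *Let $\mu$ be a finite nonzero measure on a measurable space $S$, and let $\Phi:S\to\mathbb R^D$ be integrable. Then some positive combination of at most $D+1$ point masses in $S$ has the same total mass as $\mu$ and gives $\Phi$ the same integral.*

*Proof.* Normalize $\mu$ to be a probability, and let $z=\int\Phi\,d\mu$. We show by induction on $D$ that $z$ lies in the convex hull of $\Phi(S)$. This is trivial for $D=0$.

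If $z$ were outside the hull, some hyperplane through $z$ would have $\Phi(S)$ in one of its closed half-spaces. Since $z$ is the mean, $\Phi$ would lie in that hyperplane almost everywhere. Discarding a null set and applying the induction hypothesis would put $z$ in the hull, a contradiction.

By Carathéodory's theorem, a point in the convex hull of a subset of $\mathbb R^D$ is a convex combination of at most $D+1$ of its points. $\square$

The next lemma replaces both the entropy estimate and the tests.

**Lemma A.2.** *Let $e_1,\dots,e_N$ be real Borel functions on $I$, let $b_1,\dots,b_N$ be bounded measurable functions on a measurable parameter set $\mathcal B$, and put $u_{F,\sigma}=\sum_jb_j(F,\sigma)e_j$. Suppose that, for some $\rho\ge0$ and every $(F,\sigma)\in\mathcal B$,*
$$
f_{F,\sigma}\le u_{F,\sigma}\ \text{ on }I,\qquad\int_I\sqrt{f_0u_{F,\sigma}}\le\rho.
$$
*Then*
$$
\int_{I^n}\sqrt{f_0^{\otimes n}m_{\mathcal B}}\le(n+1)^N\rho^n.
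$$

*Proof.* We may assume $\pi(\mathcal B)>0$. For every $\mathbf x\in I^n$, the product $u_{F,\sigma}^{\otimes n}(\mathbf x)$ is a linear combination of the monomials of degree $n$ in $b_1,\dots,b_N$, with coefficients depending only on $\mathbf x$. There are fewer than $(n+1)^N$ such monomials. Apply Lemma A.1 to them and to the restriction of $\pi$ to $\mathcal B$.

We obtain at most $(n+1)^N$ parameters $(F_t,\sigma_t)\in\mathcal B$ and weights $w_t\in[0,1]$ such that, everywhere on $I^n$,
$$
m_{\mathcal B}\le\int_{\mathcal B}u_{F,\sigma}^{\otimes n}\,d\pi=\sum_tw_t\,u_{F_t,\sigma_t}^{\otimes n}.
$$
The square root is subadditive, so
$$
\int_{I^n}\sqrt{f_0^{\otimes n}m_{\mathcal B}}\le\sum_t\Big(\int_I\sqrt{f_0u_{F_t,\sigma_t}}\Big)^n\le(n+1)^N\rho^n.\qquad\square
$$

The last lemma bounds the marginal density from below. Let $\omega=1\wedge p$. The function $t\mapsto|t|^p$ is Hölder of order $\omega$ on $[-3,3]$, and $R^p\lesssim\ell$. Hence, for $|y|,|y'|\le3R$ and for $\sigma,\sigma'$ in a fixed compact subset of $(0,\infty)$,
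$$
|\log\psi_\sigma(y)-\log\psi_{\sigma'}(y')|\lesssim\ell\,\big\{(|y-y'|/R)^\omega+|\sigma-\sigma'|\big\}. \tag{A.1}
$$

**Lemma A.3.** *Assume (A) and (B). Partition $J_n$ into $H\le n$ intervals of equal length. Let $F'$ be a measure on $J_n$, of total mass at most one, that charges exactly $N\ge1$ of them. Then, with $C$ independent of $H$, $N$ and $F'$,*
$$
m\ge\exp\{-C\ell\,(N+nH^{-\omega})\}\,(F'*\psi_{\sigma_0})^{\otimes n}\qquad\text{on }I^n.
$$

*Proof.* Let $\Delta_1,\dots,\Delta_N$ be the charged intervals and $w_j=F'(\Delta_j)$. Their common length lies between $c/n$ and $2R/H$, for some $c>0$. By (B) and $R^p\lesssim\ell$, we have $\alpha(\Delta_j)\ge\beta:=n^{-C}$. Define
$$
g_j(x)=\inf\{\psi_\sigma(x-\theta):\theta\in\Delta_j,\ |\sigma-\sigma_0|\le1/n\}.
$$
For $x\in I$, any $F$ and $|\sigma-\sigma_0|\le1/n$, this definition and (A.1) give
$$
f_{F,\sigma}(x)\ge\sum_jF(\Delta_j)g_j(x),\qquad\sum_jw_jg_j(x)\ge e^{-C\ell H^{-\omega}}(F'*\psi_{\sigma_0})(x). \tag{A.2}
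$$

Write $(t)_\nu=t(t+1)\cdots(t+\nu-1)$, with $(t)_0=1$, and $|\alpha|=\alpha(\mathbb R)$. For $0\le\nu\le n$,
$$
(\alpha(\Delta_j))_\nu\ge\frac\beta n\,\nu!,\qquad(|\alpha|)_n\le n!\prod_{i=1}^n\Big(1+\frac{|\alpha|}i\Big)\le n!\,(en)^{|\alpha|}.
$$
If $n_1+\dots+n_N=n$, the formula for Dirichlet moments therefore yields
$$
\int\prod_jF(\Delta_j)^{n_j}\,d\pi=\frac{\prod_j(\alpha(\Delta_j))_{n_j}}{(|\alpha|)_n}\ge e^{-CN\ell}\,\frac{\prod_jn_j!}{n!}\ge e^{-CN\ell}\prod_jw_j^{n_j}. \tag{A.3}
$$
The last step holds because each term in the multinomial expansion of $(\sum_jw_j)^n$ is at most one.

The product $\prod_i\sum_jF(\Delta_j)g_j(x_i)$ is a homogeneous polynomial of degree $n$ in the $F(\Delta_j)$, with nonnegative coefficients. Apply (A.3) to each of its terms. The first inequality of (A.2) and the independence of $F$ and $\sigma$ then give
$$
m(\mathbf x)\ge G([\sigma_0-1/n,\sigma_0+1/n])\;e^{-CN\ell}\prod_{i=1}^n\sum_jw_jg_j(x_i).
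$$
The first factor is at least $c/n$ by (A). The second inequality of (A.2) completes the proof. $\square$
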